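# Learning for Monotone Concave Networks with Minimax Regret Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Production lines, assembly systems with lead times and window-controlled data links are operated by setting limits on the material they hold. Learning these limits online is difficult because the effect of a decision may never fade, and because demand and capacity are observed only when they bind. Existing regret bounds rely on stochastic inputs, contractive dynamics, immediate replenishment or full feedback. In this paper, we remove all four requirements for systems with monotone and concave dynamics. Our algorithm, MONAD, maintains clipped upper bounds on the advantage of every competing decision and plays a smoothed maximizer of one of them. We prove that it is minimax optimal, up to a universal constant, in all parameters of the problem. With $d$ decision variables and unit scales, the minimax regret is $\Theta(\min\{d^{1/4}\sqrt T,\ T^{2/3}\})$ in every state dimension of at least two, and full feedback does not improve it. Finally, we obtain $O(\sqrt T)$ regret for non-stalling flow networks with arbitrary delays and adversarial, censored capacities. This includes lost-sales assembly systems with unequal lead times.

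## 1. Introduction

Many networks are controlled by a few limits: the base-stock level of each component, the size of each buffer, or the window of a connection. A larger limit protects throughput against fluctuations in demand and capacity, but it is costly to maintain. The operator usually has to learn good limits while running the network, and sees only what was sold or processed.

For a single product with i.i.d. demand, learning a base-stock level is well understood, even with lead times (Zhang et al., 2020; Agrawal & Jia, 2022). The analyses use the randomness of demand to make the system forget its initial state. An arbitrary demand sequence gives no such help. For example, while demand exceeds supply, the pattern of orders in the pipeline repeats indefinitely.

Online control does allow adversarial inputs, but it assumes that the dynamics themselves forget (Agarwal et al., 2019; Lin et al., 2023). Accordingly, adversarial guarantees in inventory control have been proved for immediate replenishment (Hihat et al., 2023; Pineci & Xu, 2026), whereas the extension to lead times by Hihat & Fermanian (2024) is evaluated empirically. To our knowledge, the following question has remained open. *Is $\sqrt T$ regret possible in a network that does not forget, when its inputs are both adversarial and censored?*

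In this paper, we answer the question for networks that are monotone and concave in their cumulative flows. We formulate a general class of such systems, containing online convex optimization as its one-state case, and propose MONAD (MONotone-system learning with clipped ADvantages). We determine the minimax regret of the class within a constant factor (Theorems 4.1 and 4.2). Persistent state costs a factor $d^{1/4}$ in dimension $d$, until the regret reaches the dimension-free rate $T^{2/3}$. Censoring costs only a constant factor. We then apply MONAD to flow networks (Theorem 5.1) and to assembly systems with the usual holding and lost-sales costs (Corollary 5.2).

## 2. Related Works

Tuning buffers by sample-path derivatives goes back to Ho et al. (1979), and concavity of throughput in the buffer sizes was shown by Meester & Shanthikumar (1990). Our flow networks are fluid timed event graphs (Baccelli et al., 1992). For one product with lost sales, lead time $L$ and i.i.d. demand, the $\tilde O(T^{2/3})$ regret of Huh et al. (2009) was improved to $O(\sqrt T)$ by Zhang et al. (2020), and Agrawal & Jia (2022) obtained $\tilde O((L+1)\sqrt T)$. Amiri et al. (2026) allow $S$ i.i.d. segments and obtain dynamic regret $\tilde O(S^{1/3}T^{2/3})$ for known $S$. We compare with fixed limits, but we allow a whole network and make no distributional assumption.

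Another line of work controls policy regret through mixing (Even-Dar et al., 2009), finite or fading memory (Anava et al., 2015; Kumar et al., 2023), or contractive perturbations (Lin et al., 2023). Our systems need not have any of these properties.

Stateful experts can also be handled by imitation. Emek et al. (2020) reduce learning to experts with switching costs whenever each policy can be imitated from any state at bounded loss. Applied to a grid of actions, this would give regret of order $\sqrt{dT\log T}$ in our model, but it requires full feedback to simulate the policies. Li et al. (2023) run one matching expert virtually and keep a reserve equal to the largest extra reward that its state could still yield. The maximum over coordinates in our potential is a reserve of this kind. The exponent $d^{1/4}$ also arises when switches are priced in the lazy learning bound of Agarwal et al. (2024). That bound needs convex Lipschitz losses in each round, whereas only our cumulative reward is concave.

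MONAD combines several known tools. Its clipping operator is the span truncation of Fruit et al. (2018). Its action is an expected perturbed leader (Kalai & Vempala, 2005; Abernethy et al., 2014). The stability of such a point under uniformly small changes of a function underlies the functional Steiner point of Sellke (2020). Our lower bound adapts the block argument for delayed feedback (Weinberger & Ordentlich, 2002).

## 3. Problem Formulation

Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. The span of $z\in\mathbb R^n$ is $\operatorname{sp}(z)=\max_i z(i)-\min_i z(i)$.

### 3.1. Model

Let $K\subset\mathbb R^d$ be a compact convex set contained in the ball of radius $D>0$ around the origin. The state starts at $y_0=0\in\mathbb R^n$. In round $t$, the agent chooses $x_t\in K$, and the state becomes
$$y_t=F_t(y_{t-1},x_t).$$
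The coordinates are cumulative quantities, and the first, $y_t(1)$, is the agent's cumulative reward. The maps $F_t:\mathbb R^n\times\mathbb R^d\to\mathbb R^n$ are unknown and arbitrary, subject to the following definition.

**Definition 1 (Monotone concave system).** The maps $F_1,\dots,F_T$ form a monotone concave system with parameters $G>0$ and $\Delta\ge0$ if:

1. $F_t(y,x)$ is nondecreasing in $y$, and $F_t(y+c\mathbf 1,x)=F_t(y,x)+c\mathbf 1$ for all $c\in\mathbb R$;
2. each coordinate of $F_t$ is jointly concave in $(y,x)$ and $G$-Lipschitz in $x$;
3. $\operatorname{sp}(y_t-y'_t)\le\Delta$ for the states $y_t,y_t'$ reached at time $t$ by any two action sequences in $K$.

The third condition says that one counter cannot run arbitrarily far ahead of another, as when stations are joined by finite buffers. It does not imply forgetting: a map that permutes the coordinates preserves every perturbation.

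The case $n=1$, $\Delta=0$ is online convex optimization. Another example is growth control for a positive linear system $z_t=A_t(x_t)z_{t-1}$, $z_0=\mathbf 1$. Suppose the logarithms of the entries of $A_t$ are convex and $G$-Lipschitz in $x$, with values on $K$ in a common interval of length $\Delta/2$. Then $y_t=-\log z_t$ satisfies Definition 1. Flow networks are treated in Section 5.

After round $t$, the agent observes only a supergradient at its own state and action. This is a pair of matrices $(P_t,J_t)$ with
$$F_t(y,x)\le y_t+P_t(y-y_{t-1})+J_t(x-x_t)\qquad\text{for all }y,x.$$
When $F_t$ is a minimum of affine constraints, it suffices to know which constraints were binding. The first condition of Definition 1 makes each row of $P_t$ a probability vector. The second gives each row of $J_t$ norm at most $G$.

### 3.2. Objective

Let $y_t^u$ be the state reached by playing $u\in K$ in every round. We minimize the policy regret
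$$\mathrm{Reg}_T=\max_{u\in K}\,y_T^u(1)-y_T(1).$$
We call $e_t(u)=y_t^u-y_t$ the *advantage* of $u$. The agent cannot compute it, but knows that
$$e_0(u)=0,\qquad e_t(u)\le P_te_{t-1}(u)+J_t(u-x_t),\qquad \operatorname{sp}(e_t(u))\le\Delta. \tag{1}$$
Our upper bounds use only (1) and the stated properties of the rows of $P_t$ and $J_t$.

## 4. Design of MONAD

### 4.1. Clipped Advantages

The natural approach is ascent along the sample-path derivative: maintain $S_t=P_tS_{t-1}+J_t$ with $S_0=0$, and take a projected step of size $\eta$ along the first row of $S_t-S_{t-1}$. This can have linear regret. To see why, define
$$\operatorname{clip}_\delta(z)(i)=\min\Big\{z(i),\ \delta+\min_j z(j)\Big\},$$
and take $n=2$, $K=[-1,1]$, $x_1=0$ and $\eta=1/k$. Repeat the following cycle.

- For $k$ rounds, use $F(y,x)=\operatorname{clip}_1(y+(0,x))$. The action stays at $0$, while the second row of $S_t$ grows to $k$.
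- For one round, use $F(y,x)=y(2)\mathbf 1$. The action jumps to $1$.
- For $k$ rounds, use $F(y,x)=y-|x|\mathbf 1$. The action returns to $0$.

The agent loses $(k+1)/2$ in every $2k+1$ rounds, while $u=0$ loses nothing.

The derivative is misleading because it predicts a gap between the coordinates that the system does not permit. MONAD therefore keeps one *function* $f_{t,i}:K\to\mathbb R$ per coordinate and enforces the span constraint on these functions. With $f_t=(f_{t,1},\dots,f_{t,n})$, the update is
$$f_0=0,\qquad f_t(u)=\operatorname{clip}_\Delta\big(P_tf_{t-1}(u)+J_t(u-x_t)\big). \tag{2}$$
The vector $f_t(u)$ is the largest advantage compatible with (1).

### 4.2. Action Selection

Any coordinate may later determine the reward, so a single action must be good for all $n$ functions. These functions differ by at most $\Delta$ everywhere, but their gradients and maximizers may be far apart. We need a choice of action that is stable under uniformly small changes of a function.

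Fix $\lambda\ge0$ and a mean-zero random vector $\xi\in\mathbb R^d$. For continuous concave $f:K\to\mathbb R$, let
$$\Phi(f)=\mathbb E\max_{u\in K}\Big[f(u)+\xi\cdot u-\tfrac\lambda2\|u\|^2\Big],\qquad m(f)=\mathbb E\,\arg\max_{u\in K}\Big[f(u)+\xi\cdot u-\tfrac\lambda2\|u\|^2\Big]. \tag{3}$$
In all our uses, either $\lambda>0$ or $\xi$ has a density. The maximizer is then almost surely unique, and $m(f)\in K$.

> **Algorithm 1: MONAD**
>
> **Input:** $\Delta$, $\lambda$ and the law of $\xi$. Set $f_0=0$.
>
> For $t=1,\dots,T$:
> 1. Play $x_t=m(f_{t-1,1})$.
> 2. Observe $(P_t,J_t)$.
> 3. Define $f_t$ by (2).

The algorithm is deterministic. Appendix A.3 gives a sampled version that solves $T$ convex programs of polynomial size per round.

### 4.3. Regret Analysis

We now state the main results; their proofs are in Appendices A and B. Define
$$\gamma=\frac{\Delta}{GD},\qquad B^\star=\min\Big\{T,\ \ 1+\gamma\sqrt d,\ \ 1+(\gamma^2T)^{1/3}\Big\}.$$

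**Theorem 4.1.** *There are $\lambda>0$ and $s\ge0$, depending only on $(T,d,G,D,\Delta)$, such that MONAD with $\xi\sim N(0,s^2I)$ satisfies*
$$\mathrm{Reg}_T\le(1+\sqrt2)\,GD\sqrt{B^\star T}$$
*on every monotone concave system.*

**Theorem 4.2.** *Fix any $T,d\ge1$, $G,D>0$ and $\Delta\ge0$, and let $K$ be the ball of radius $D$. For every randomized algorithm, even one that is shown all of $F_t$ after round $t$, there is a monotone concave system with $n=2$ on which*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac15\,GD\sqrt{B^\star T}.$$

The lower bound extends to larger $n$ by duplicating a coordinate. Hence the minimax regret is $\Theta(GD\sqrt{B^\star T})$ for every $n\ge2$. The state is as harmful as a feedback delay of $B^\star$ rounds, even though its influence can last forever. For $G=D=\Delta=1$, the rate is $\min\{d^{1/4}\sqrt T,T^{2/3}\}$. In particular, the dimension-free $\sqrt T$ rate of online convex optimization is lost with just one more state variable.

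Monotonicity cannot be dropped. Take $K=[-1,1]$, $F_1(y,x)=y+(0,x)$, and $F_t(y,x)=y+\sigma\,(y(2)-y(1))\mathbf 1$ for $t\ge2$, where $\sigma$ is a single random sign. All other conditions hold with $G=1$ and $\Delta=2$, yet every algorithm has expected regret $T-1$.

## 5. Flow Networks with Censored Feedback

**Dynamics.** Consider a strongly connected directed graph with at least two stations. Each arc $a$ has an integer delay $\tau_a\ge1$ and a limit $k_a(x)\ge0$. There are $d$ tunable arcs, on which $k_a(x)=x(a)$, and the other limits are constants. The action set is a compact convex set $K\subseteq\prod_a[0,U_a]$. Let $M$ be the sum of all the $U_a$ and all the constant limits.

In round $t$, station $w$ has an arbitrary capacity $C_t(w)\in[0,\infty]$. Its cumulative output $Y_t(w)$ is zero for $t\le0$, and
$$Y_t(w)=\max\Big\{Y_{t-1}(w),\ \min\Big\{Y_{t-1}(w)+C_t(w),\ \min_{a=(v,w)}\big[Y_{t-\tau_a}(v)+k_a(x_t)\big]\Big\}\Big\}. \tag{4}$$
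For example, a buffer consists of a forward arc with limit zero and a backward arc whose limit is the buffer size. Demand is the capacity of a selling station. The outer maximum means that lowering a limit cannot undo past work. The agent knows the graph and observes only the outputs $Y_t$.

**Reward.** The occupancy of a tunable arc $a=(v,w)$ is $Z_t(a)=Y_t(w)-Y_{t-\tau_a}(v)$. The agent earns the output of a designated station $o$. It pays rent $h_a\ge0$ on the larger of the limit and the occupancy, so its total reward is
$$Y_T(o)-\sum_{t=1}^T\sum_{a\text{ tunable}}h_a\max\{x_t(a),Z_t(a)\}.$$
Let $H=\sum_ah_a$. Regret is measured against the best fixed $u\in K$ under the same capacities.

Since material cannot be discarded, we need a condition that lets it drain; Hihat et al. (2023) need such a condition even with immediate replenishment. A station is *idle* in a round if its output does not increase. We call an instance *$W$-live* if, under every action sequence in $K$, no head $w$ of a tunable arc is idle for $W$ consecutive rounds.

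**Theorem 5.1.** *On every $W$-live instance, MONAD with $\Delta=2M$, $\lambda=0$ and $\xi$ uniform on a suitable cube has regret at most*
$$M\sqrt{3(1+H)(1+HW)\,T}.$$
*If rent is charged on the limits alone, the bound holds with $W=1$ and no liveness assumption. Conversely, for even $T$, every algorithm has expected regret at least $M\sqrt T/16$ on some $6$-live two-station instance with $H=1/4$.*

The topology, the delays and the number of stations affect the bound only through $M$, $H$ and $W$.

**Assembly with lost sales.** A product uses one unit of each of $d$ components. Component $j$ has lead time $L_j\in\{1,\dots,L\}$, and each unit left on hand after a round costs $c_j\ge0$. Each unit of unmet demand is lost, is not observed, and costs $p>0$. The system starts empty. In round $t$, the agent orders component $j$ up to the inventory position $x_t(j)\in[\rho,U]$, where $\rho>0$.

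**Corollary 5.2.** *Suppose that demand is arbitrary, except that it totals at least $\rho$ in every $W_0$ consecutive rounds. Let $c=\sum_jc_j$, $\bar p=p+\sum_jc_j(L_j+1)$ and $W=(L+W_0)\lceil U/\rho\rceil$. Using sales data alone, MONAD incurs a total cost exceeding that of the best base-stock vector in $[\rho,U]^d$ by at most*
$$4dU\sqrt{\bar p(\bar p+cW)\,T}.$$

## 6. Conclusion

We determined the minimax regret of monotone concave systems and showed that local feedback suffices to attain it. Flow networks can therefore be tuned with $\sqrt T$ regret under adversarial, censored inputs, without mixing.

Our network model assumes divisible material. It does not cover routing choices, or holding costs that vary with the position of material within a loop. It also remains open whether the optimal rate is attainable with computation per round independent of $T$, and what the rate is when only the reward is observed.

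# Appendix

We prove the upper bound (Appendix A), the lower bound (Appendix B) and the network results (Appendix C). We write $\|f\|_K=\max_{u\in K}|f(u)|$. Both lower bounds use the Khinchin inequality: a sum of $q$ independent uniform signs has expected absolute value at least $\sqrt{q/2}$ (Szarek, 1976).

## A. Proof of Theorem 4.1

The proof follows the potential $\max_i\Phi(f_{t,i})$. Neither multiplication by $P_t$ nor clipping can increase it, so only the linear term in (2) has to be paid for.

### A.1. The Potential

**Lemma A.1.** *Under (1), each $f_{t,i}$ is continuous and concave. Moreover, $\operatorname{sp}(f_t(u))\le\Delta$ and $e_t(u)\le f_t(u)$ for all $u\in K$.*

*Proof.* Nonnegative combinations, addition of affine functions and finite minima preserve continuity and concavity. The span bound follows from the definition of clipping. The map $\operatorname{clip}_\Delta$ is monotone and fixes every vector of span at most $\Delta$. Thus, if $e_{t-1}(u)\le f_{t-1}(u)$, then (1) and $P_t\ge0$ give
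$$e_t(u)=\operatorname{clip}_\Delta(e_t(u))\le\operatorname{clip}_\Delta\big(P_tf_{t-1}(u)+J_t(u-x_t)\big)=f_t(u).$$
Induction from $e_0=f_0=0$ finishes the proof. ∎

**Lemma A.2.** *Suppose that $\varepsilon$ has the following property. For all continuous concave $f,f'$ with $\|f-f'\|_K\le\Delta$, and every possible row $g$ of $J_t$, the function $\ell(u)=g\cdot(u-m(f'))$ satisfies*
$$\Phi(f+\ell)\le\Phi(f)+\varepsilon. \tag{5}$$
*Then MONAD guarantees $e_T(u)(1)\le\frac\lambda2\|u\|^2+\Phi(0)+T\varepsilon$ for all $u\in K$.*

*Proof.* The functional $\Phi$ is monotone and convex in $f$, being an expectation of maxima of monotone affine functionals. Let $V_t=\max_i\Phi(f_{t,i})$.

Fix $i$, let $g$ be row $i$ of $J_t$, and put $\bar f=\sum_jP_t(i,j)f_{t-1,j}$. The weights form a probability vector, so convexity gives $\Phi(\bar f)\le V_{t-1}$. By Lemma A.1, $\bar f$ is concave and $\|\bar f-f_{t-1,1}\|_K\le\Delta$.

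Clipping only lowers coordinates, so $f_{t,i}(u)\le\bar f(u)+g\cdot(u-x_t)$, where $x_t=m(f_{t-1,1})$. By monotonicity and (5),
$$\Phi(f_{t,i})\le\Phi(\bar f)+\varepsilon\le V_{t-1}+\varepsilon.$$
Hence $V_T\le\Phi(0)+T\varepsilon$. Finally, $\mathbb E\xi=0$ implies $\Phi(f_{T,1})\ge f_{T,1}(u)-\frac\lambda2\|u\|^2$, and $f_{T,1}(u)\ge e_T(u)(1)$ by Lemma A.1. ∎

### A.2. Gaussian Smoothing

Define
$$\psi_f(\theta)=\max_{u\in K}\Big[f(u)+\theta\cdot u-\tfrac\lambda2\|u\|^2\Big].$$
This function is convex and Lipschitz, and $|\psi_f-\psi_{f'}|\le\|f-f'\|_K$ everywhere. For $\lambda>0$, it is the conjugate of a $\lambda$-strongly convex function. It is then differentiable, its gradient is the maximizer, and this gradient is $1/\lambda$-Lipschitz.

**Lemma A.3.** *Let $\lambda>0$ and $\xi\sim N(0,s^2I)$. If $f,f'$ are continuous and concave with $\|f-f'\|_K\le\Delta$, then*
$$\|m(f)-m(f')\|\le\kappa:=\min\big\{\Delta/s,\ \sqrt{2\Delta/\lambda}\big\},$$
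*where the first term is omitted when $s=0$.*

*Proof.* For $s>0$, Gaussian integration by parts gives $m(f)=\mathbb E\nabla\psi_f(\xi)=s^{-2}\,\mathbb E[\xi\,\psi_f(\xi)]$. For every unit vector $v$, therefore,
$$v\cdot(m(f)-m(f'))\le s^{-2}\Delta\,\mathbb E|v\cdot\xi|\le\Delta/s.$$

For the second bound, fix $\xi$ and let $u,u'$ be the maximizers in (3) for $f,f'$. By strong concavity, each maximizer beats the other point by at least $\frac\lambda2\|u-u'\|^2$ in its own objective. Adding these two inequalities gives
$$\lambda\|u-u'\|^2\le(f-f')(u)-(f-f')(u')\le2\Delta.$$
Take square roots and average over $\xi$. ∎

We can now verify (5). Smoothness of $\psi_f$ and Lemma A.3 yield
$$\Phi(f+\ell)=\mathbb E\psi_f(\xi+g)-g\cdot m(f')\le\Phi(f)+g\cdot\big(m(f)-m(f')\big)+\frac{G^2}{2\lambda}\le\Phi(f)+G\kappa+\frac{G^2}{2\lambda}.$$
Also, $\Phi(0)\le D\,\mathbb E\|\xi\|\le sD\sqrt d$. Lemma A.2 gives
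$$\mathrm{Reg}_T\le\frac{\lambda D^2}2+\frac{TG^2}{2\lambda}+sD\sqrt d+TG\kappa. \tag{6}$$
We choose the parameters according to which term attains $B^\star$.

**Case 1: $B^\star=1+\gamma\sqrt d$.** Take $\lambda=G\sqrt T/D$ and $s^2=TG\Delta/(D\sqrt d)$. By (6) and the Cauchy–Schwarz inequality,
$$\mathrm{Reg}_T\le GD\sqrt T\,\big(1+2(\gamma\sqrt d)^{1/2}\big)\le\sqrt5\,GD\sqrt{B^\star T}.$$

**Case 2: $B^\star=1+(\gamma^2T)^{1/3}$.** Take $s=0$ and $\lambda=G\sqrt{B^\star T}/D$. The first two terms of (6) sum to at most $GD\sqrt{B^\star T}$. Since $\gamma^2T\le(B^\star)^3$, the last term is
$$TG\sqrt{2\Delta/\lambda}=\sqrt2\,GD\sqrt T\,\big(\gamma^2T/B^\star\big)^{1/4}\le\sqrt2\,GD\sqrt{B^\star T}.$$

**Case 3: $B^\star=T$.** By (1), $\max_ie_t(u)(i)$ increases by at most $2GD$ per round. Any parameters therefore give regret at most $2GDT=2GD\sqrt{B^\star T}$.

This proves Theorem 4.1. ∎

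### A.3. Computation

For fixed $u$, consider vectors $z_0=0,z_1,\dots,z_t$ subject to
$$z_r\le P_rz_{r-1}+J_r(u-x_r),\qquad z_r(i)-z_r(j)\le\Delta\qquad\text{for all }r,i,j.$$
The sequence $z_r=f_r(u)$ is feasible. By the induction in Lemma A.1, it dominates every feasible sequence. A perturbed maximizer for $f_{t,1}$ is thus found by maximizing $z_t(1)+\xi\cdot u-\frac\lambda2\|u\|^2$ over $u\in K$ and these $O(n^2t)$ linear constraints.

Let $x_t$ be the average of $T$ independent perturbed maximizers for $f_{t-1,1}$. Then $\mathbb E\|x_t-m(f_{t-1,1})\|\le D/\sqrt T$. Since $\Phi(f+b)=\Phi(f)+b$ for constants $b$, the increase of $V_t$ in Lemma A.2 gains at most $G\|x_t-m(f_{t-1,1})\|$. The sampled algorithm therefore satisfies Theorem 4.1 in expectation with an additional $GD\sqrt T$.

## B. Proof of Theorem 4.2

We let the two coordinates accumulate opposite rewards and reveal only at the end of a block which one counts. A comparator that spreads its norm over more directions can go through longer blocks without being clipped.

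**Parameters.** Let
$$b=\lfloor(B^\star-1)/4\rfloor,\qquad B=b+1,\qquad k=\min\{d,\lfloor T/B\rfloor\},\qquad q=\lfloor T/(kB)\rfloor.$$
Then $B^\star/5\le B\le T$, $k\ge1$ and $q\ge T/(2kB)$. We claim that
$$b\le\gamma\sqrt k/4. \tag{7}$$
If $b=0$ or $k=d$, this is immediate from the definitions. Otherwise, $k\ge T/(2B)\ge T/(4b)$. Since $64b^3\le\gamma^2T$, we get $\gamma^2k\ge16b^2$, which proves (7).

**The system.** Assign $q$ blocks of $B$ rounds to each direction $j\le k$, and use the identity map in the remaining rounds. In a block with direction $j$, write
$$z=y+G\,x(j)\,(1,-1).$$
In the first $b$ rounds of the block, set $F_t(y,x)=\operatorname{clip}_{\Delta/2}(z)$. In the last round, draw a fresh uniform sign $\sigma$. Set $F_t(y,x)=z(1)\mathbf 1$ if $\sigma=1$, and $F_t(y,x)=z(2)\mathbf 1$ otherwise.

These maps satisfy the first two conditions of Definition 1. Every reachable state has span at most $\Delta/2$, which gives the third.

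**The agent's reward.** The average of the two coordinates of $z$ equals that of $y$, and clipping cannot increase it. In the last round of a block, $\sigma$ is independent of $z$, so the average is preserved in expectation. The coordinates are equal at time $T$. Hence $\mathbb E\,y_T(1)\le0$.

**The comparator's reward.** Let $\Sigma_j$ be the sum of the signs of the blocks with direction $j$. Set $u(j)=D\operatorname{sign}(\Sigma_j)/\sqrt k$ for $j\le k$, and $u(j)=0$ otherwise. Then $u\in K$.

Each block starts with equal coordinates. During its first $b$ rounds, their gap under $u$ is at most $2bGD/\sqrt k\le\Delta/2$ by (7). So $u$ is never clipped, and it earns $\sigma GBu(j)$ in the block. By the Khinchin inequality,
$$\mathbb E\,y_T^u(1)=\frac{GBD}{\sqrt k}\sum_{j\le k}\mathbb E|\Sigma_j|\ge GBD\sqrt{\frac{kq}2}\ge\frac{GD}2\sqrt{BT}\ge\frac{GD}5\sqrt{B^\star T}.$$
Some fixed choice of the signs therefore gives the claimed expected regret. ∎

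## C. Proofs for Flow Networks

### C.1. Upper Bound in Theorem 5.1

The outer maximum makes (4) non-concave. It is inactive for fixed limits, however, and this is enough to establish (1).

Let $Y^u$ denote the outputs under the fixed action $u$. Let $\tau(v)$ be the largest delay of an arc leaving $v$. We use the coordinates $(v,l)$ with $0\le l<\tau(v)$, placing $(o,0)$ first, and define
$$e_t(u)(v,l)=Y^u_{t-l}(v)-Y_{t-l}(v)-\sum_{r=1}^th\cdot(u-x_r).$$

**Lemma C.1.** *These vectors satisfy (1) with $\Delta=2M$. The matrices $P_t,J_t$ can be computed from the observed outputs. The rows of $P_t$ are probability vectors, and the rows of $J_t$ have $\ell_1$ norm at most $1+H$.*

*Proof.* Outputs are nondecreasing in time. By (4) and induction, every action sequence satisfies
$$Y_t(w)\le Y_{t-1}(w)+C_t(w),\qquad Y_t(w)\le Y_{t-\tau_a}(v)+\max_{r\le t}k_a(x_r)\quad\text{for }a=(v,w). \tag{8}$$
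For the fixed action $u$, the maximum in (8) equals $k_a(u)$.

Clearly $e_0(u)=0$. For $l\ge1$, we have $e_t(u)(w,l)=e_{t-1}(u)(w,l-1)-h\cdot(u-x_t)$. For $l=0$ there are two cases, and the outputs tell the agent which one holds.

**Case 1:** Some arc $a=(v,w)$ has $Y_t(w)\ge Y_{t-\tau_a}(v)+k_a(x_t)$. Subtracting this from the second inequality in (8) for $Y^u$ gives
$$e_t(u)(w,0)\le e_{t-1}(u)(v,\tau_a-1)+k_a(u)-k_a(x_t)-h\cdot(u-x_t).$$

**Case 2:** There is no such arc. Then (4) forces $Y_t(w)=Y_{t-1}(w)+C_t(w)$. Subtracting this from the first inequality in (8) for $Y^u$ gives
$$e_t(u)(w,0)\le e_{t-1}(u)(w,0)-h\cdot(u-x_t).$$

Thus each row of $P_t$ is a standard basis vector. Each row of $J_t$ is $-h$, possibly plus a standard basis vector.

To bound the span, fix coordinates $(v,l)$ and $(v',l')$. Take an arc $a=(v,w)$ of delay $\tau(v)$, followed by a simple path from $w$ to $v'$. The path does not re-enter $w$, so no arc is used twice. Summing (8) along these arcs and using monotonicity in time gives
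$$Y_{t-l'}(v')\le Y_t(v')\le Y_{t-\tau_a}(v)+M\le Y_{t-l}(v)+M.$$
The same holds for $Y^u$, so $\operatorname{sp}(e_t(u))\le2M$. ∎

Now take $\lambda=0$ and $\xi$ uniform on $[-s,s]^d$. The function $\psi_f$ is convex and Lipschitz, and almost everywhere its gradient is the maximizer. Integrating its $j$-th partial derivative over $\xi(j)$ gives
$$m(f)(j)=\frac1{2s}\,\mathbb E\big[\psi_f(\xi^{j,+})-\psi_f(\xi^{j,-})\big],$$
where $\xi^{j,\pm}$ is $\xi$ with coordinate $j$ replaced by $\pm s$. Consequently,
$$\|m(f)-m(f')\|_\infty\le\|f-f'\|_K/s. \tag{9}$$

Let $f,f',g,\ell$ be as in Lemma A.2, so that $\|\ell\|_K\le(1+H)M$. By dominated convergence, the derivative of $r\mapsto\Phi(f+r\ell)$ is $g\cdot(m(f+r\ell)-m(f'))$. By (9),
$$\Phi(f+\ell)-\Phi(f)\le\int_0^1(1+H)\,\frac{2M+r(1+H)M}{s}\,dr\le\frac{3(1+H)^2M}s.$$
Also, $\Phi(0)\le\sum_aU_a\,\mathbb E\max\{\xi(a),0\}\le sM/4$. Lemma A.2 gives
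$$e_T(u)(o,0)\le\frac{sM}4+\frac{3(1+H)^2MT}s. \tag{10}$$
This bounds the regret when rent is charged on the limits alone.

It remains to account for occupancy above the limit. By (8), a fixed action has none. For the agent, every coordinate of $P_tf_{t-1}(u)+J_t(u-x_t)$ lies within $2M+(1+H)M$ of $f_{t-1,1}(u)$. A clipped coordinate lies between the smallest and largest unclipped ones, so $\|f_{t,1}-f_{t-1,1}\|_K\le3(1+H)M$. By (9),
$$\|x_{t+1}-x_t\|_\infty\le3(1+H)M/s.$$

Consider a tunable arc $a=(v,w)$ with $Z_t(a)>0$. Let $r\le t$ be the last round in which $w$ was not idle. Liveness gives $t-r\le W-1$, and (4) gives
$$Y_t(w)=Y_r(w)\le Y_{r-\tau_a}(v)+x_r(a)\le Y_{t-\tau_a}(v)+x_r(a).$$
Hence $Z_t(a)-x_t(a)\le x_r(a)-x_t(a)\le3(W-1)(1+H)M/s$. The total extra rent is at most $3H(W-1)(1+H)MT/s$. Adding it to (10) bounds the regret by
$$\frac{sM}4+\frac{3(1+H)(1+HW)MT}s.$$
The choice $s=\sqrt{12(1+H)(1+HW)T}$ gives the stated bound. ∎

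### C.2. Proof of Corollary 5.2

Use a selling station $o$ whose capacity is the demand $\delta_t$, and an ordering station of infinite capacity for each component $j$. The arc $(o,j)$ is tunable and has delay $1$. The arc $(j,o)$ has delay $L_j$ and limit zero. Thus $M=dU$. Write $Y_t$ for cumulative sales and $Q_t(j)$ for cumulative orders. Then (4) becomes the assembly dynamics
$$Q_t(j)=\max\{Q_{t-1}(j),\,Y_{t-1}+x_t(j)\},\qquad Y_t=\min\Big\{Y_{t-1}+\delta_t,\ \min_jQ_{t-L_j}(j)\Big\}.$$
The occupancy $Z_t(j)=Q_t(j)-Y_{t-1}$ is the inventory position, and it lies in $[x_t(j),U]$.

**Liveness.** For $t\ge0$, we have $Q_{t+1}(j)\ge Y_t+\rho$ for every $j$. Therefore $Y_r\ge\min\{Y_{r-1}+\delta_r,\,Y_t+\rho\}$ for $r\ge t+L+1$. Applying this for $W_0$ rounds gives $Y_{t+L+W_0}\ge Y_t+\rho$. Sales over any $W$ consecutive rounds thus total at least $U$.

Every ordering station is active in round $1$. For $t\ge1$,
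$$Q_{t+W}(j)\ge Y_{t+W-1}+\rho\ge Y_{t-1}+U+\rho>Q_t(j).$$
Hence the instance is $W$-live.

**Cost.** The stock of component $j$ left after round $t$ is $Q_{t-L_j}(j)-Y_t$. Shifting indices gives
$$\sum_{t=1}^T\big(Q_{t-L_j}(j)-Y_t\big)=\sum_{t=1}^TZ_t(j)-(L_j+1)Y_T-\beta_j,\qquad \beta_j=\sum_{t=T-L_j+1}^T\big(Q_t(j)-Y_T\big).$$
Each term of $\beta_j$ lies in $[0,U]$, because $Y_T\le Q_{T-L_j}(j)\le Q_t(j)\le Y_T+U$. The total cost is therefore
$$p\sum_t\delta_t-\bar p\Big(Y_T-\sum_{t,j}\frac{c_j}{\bar p}Z_t(j)\Big)-\sum_jc_j\beta_j.$$
The first term does not depend on the policy, and the last sum lies in $[0,\bar pU]$. The expression in parentheses is the network reward with $h_j=c_j/\bar p$, for which $H=c/\bar p\le1/2$. By Appendix C.1, the excess cost is at most
$$dU\sqrt{4.5\,\bar p(\bar p+cW)T}+\bar pU\le4dU\sqrt{\bar p(\bar p+cW)T}.\qquad∎$$

### C.3. Lower Bound in Theorem 5.1

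Use the network of Appendix C.2 with one component, $L=1$, $K=[M/2,M]$ and rent $h=1/4$. Demand is zero in odd rounds. In each even round, it is independently $M/2$ or $M$ with equal probability. The liveness argument with $\rho=M/2$ and $W_0=2$ shows that every such instance is $6$-live.

Consider rounds $2r-1$ and $2r$, and let $z=Z_{2r-1}\in[M/2,M]$. Nothing is sold in the odd round. Hence $Z_{2r}\ge z$, and exactly $z$ units are on hand in the even round. Given the past, expected sales are $M/4+z/2$ and the rent is at least $z/2$. Any algorithm thus earns at most $M/4$ per pair of rounds in expectation.

The fixed limit $M/2$ earns exactly $M/4$ per pair. The fixed limit $M$ earns $M/4+\sigma_rM/4$, where the $\sigma_r$ are independent uniform signs. By symmetry and the Khinchin inequality, the expected regret is at least
$$\frac M4\,\mathbb E\max\Big\{0,\sum_{r=1}^{T/2}\sigma_r\Big\}=\frac M8\,\mathbb E\Big|\sum_{r=1}^{T/2}\sigma_r\Big|\ge\frac{M\sqrt T}{16}.$$
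Some fixed demand sequence attains at least this average. ∎
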